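# When Can One Model Be Both Proportional and Rankwise Proportional?

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated model is *proportional* if each of the $n$ agents receives a $1/n$ fraction of her best utility. It is *rankwise proportional* if each agent finds it at least as good as a $1/n$ fraction of all models. With concave utilities on a convex body of dimension $d$, either guarantee can be met. We ask when one model can meet both.

The answer is a threshold at dimension $d_0(n)=n+(1+o(1))\ln n/\ln\ln n$, given by an explicit binomial tail. Below it every instance has such a model, and above it some instance with linear utilities has none. For all $n$ outside a set of density zero, the model also exists at $d_0(n)$ itself. More generally, we determine the best rank compatible with any utility share, up to a small constant factor in the fraction of models beaten.

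These results follow from a comparison theorem: a weighted sum of at most $d+1$ normalized concave utilities on any convex body dominates the same weighted sum of coordinates on the simplex, in the increasing convex order.

## 1. Introduction

In federated learning (FL), agents with different data share one model, and a fairness notion specifies what each of them is owed. Two notions formalize the idea of a $1/n$ share. *Proportionality* is cardinal, and follows from the core-stability achieved by CoreFed (Chaudhury et al., 2022). *Rankwise proportionality* is ordinal. It was introduced, with the algorithm `RankFF`, in *Model-Agnostic and Fair Federated Learning Under Heterogeneous Preferences* (Anonymous), whose authors observe that neither notion implies the other.

An agent may reasonably want both, but the available methods do not provide this:

- *Each algorithm can violate the other notion.* In Appendix A we give an instance in which some model satisfies both notions, although no core-stable model does and no output of `RankFF` does.
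- *The centroid works only in low dimension.* It beats a $1/e$ fraction of the models for every agent (Grünbaum, 1960), a fact used in social choice by Caplin & Nalebuff (1988) and Alamdari et al. (2024). Its utility guarantee is only the classical Minkowski–Radon bound $1/(d+1)$.

This leads to the questions we study:

> *For which $n$ and $d$ can the two notions always be satisfied together? When they conflict, how much rank must be given up for a prescribed share of utility?*

**The Simplex Is the Worst Case.** We compare the welfare of a random model in an arbitrary instance with the welfare in the simplex instance, where each agent wants her own vertex. The simplex is worse for every increasing convex function of welfare (Theorem 3.1). This transfers guarantees from the simplex to all instances (Theorem 3.2).

**The Trade-off and the Threshold.** For a share $\alpha\in[1/(d+1),1/n]$, the fraction of models that can be beaten for every agent lies between $T/(e-1)$ and $T$, where $T$ is a binomial tail. For $\alpha=1/n$ we obtain bounds whose ratio tends to $1$ as $d-n$ grows (Theorem 4.1). The threshold follows (Theorem 4.2). For example, 100 agents can always have both guarantees in dimension 102, but not in dimension 103. We also treat unequal shares (Theorem 4.3).

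**Earlier Work.** Other fairness notions based on rank include quantile shares (Babichenko et al., 2024) and the volumetric veto core (Chaudhury et al., 2024). The closest geometric results that we know extend Grünbaum's inequality to cuts away from the centroid (Letwin & Yaskin, 2024), or unify it with the Minkowski–Radon bound (Alonso-Gutiérrez et al., 2024). They treat one direction or one concave function at a time. For one function, Theorem 3.1 is the classical comparison with a cone. Integral inequalities for products of several concave functions appear in Borell (1973). We know of no earlier distributional comparison for their sums, or of earlier bounds on the trade-off beyond those of the centroid.

## 2. Preliminaries

**Problem Setting.** An instance consists of a convex body $P\subset\mathbb R^d$ and $n\ge2$ continuous concave utilities $u_i:P\to\mathbb R_{\ge0}$, none identically zero. We rescale so that $\max u_i=u_i(v_i)=1$. For $X$ uniform on $P$, let
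$$\mathsf{rank}_i(\theta)=\Pr[u_i(X)>u_i(\theta)].$$
The original continuous definition also counts ties. By concavity, the two definitions can differ only when $\theta$ maximizes $u_i$.

**Definition 1.** (Joint fairness) A model $\theta$ is *$(\alpha,q)$-fair* if $u_i(\theta)\ge\alpha$ and $\mathsf{rank}_i(\theta)\le1-q$ for every agent $i$.

Thus a model is both proportional and rankwise proportional when it is $(1/n,1/n)$-fair.

**The Simplex.** Let $\Delta=\{x\in\mathbb R_{\ge0}^{d+1}:\sum_jx_j=1\}$, regarded as a $d$-dimensional body, and let $D$ be uniform on $\Delta$. For $k\le d$, the sum $D_1+\dots+D_k$ has law $\mathrm{Beta}(k,d+1-k)$. For $w\in\mathbb R_{\ge0}^k$ we write
$$W_w=\sum_{j\le k}w_ju_j(X),\qquad S_w=\sum_{j\le k}w_jD_j.$$

**Two Standard Facts.** Put $\gamma_d=(d/(d+1))^d>1/e$. Grünbaum's inequality states that a closed halfspace containing the centroid of a $d$-dimensional convex body contains at least a $\gamma_d$ fraction of its volume.

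For a bounded random variable $Z$ and $q\in(0,1]$, the mean of the top $q$ fraction of $Z$ is
$$M_q(Z)=\max_{0\le\varphi\le1,\ \mathbb E\varphi=q}\frac{\mathbb E[Z\varphi]}q=\inf_{t\in\mathbb R}\Big(t+\frac{\mathbb E(Z-t)_+}q\Big),\tag{1}$$
and the maximum is attained by a function of $Z$ (Rockafellar & Uryasev, 2002).

## 3. The Simplex Is the Worst Case

### 3.1. Comparing Welfare

**Theorem 3.1.** *Let $k\le d+1$, and let $u_1,\dots,u_k$ be normalized concave utilities on $P$. For all $w\in\mathbb R_{\ge0}^k$ and $t\in\mathbb R$,*
$$\mathbb E(W_w-t)_+\ \ge\ \mathbb E(S_w-t)_+.$$

*Proof sketch.* Take weights at which the inequality fails by the largest amount, and differentiate in a weight $w_j>t$. The derivative of the left side is $\mathbb E[u_j(X);W_w>t]$. We bound it from below by moving $X$ a random fraction of the way toward $v_j$, a bound that is exact on the simplex. Comparing the two derivatives shows that lowering $w_j$ makes the failure larger, a contradiction. Appendix B has the full proof. □

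### 3.2. From Welfare to a Single Model

**Theorem 3.2.** *Let $k\le d+1$, $q\in(0,1]$ and $a\in\mathbb R^k$. Suppose that $M_q(S_w)\ge\langle w,a\rangle$ for all $w\in\mathbb R_{\ge0}^k$. Then for any normalized concave $u_1,\dots,u_k$ on any $P$, there is a model $\theta$ such that*

*(i) $u_j(\theta)\ge a_j$ for all $j\le k$, and*

*(ii) $\theta$ has rank at most $1-\gamma_dq$ for every concave utility on $P$.*

*Proof sketch.* Theorem 3.1 and a separation argument give a $q$ fraction of $P$ on which each $u_j$ has mean at least $a_j$. We take its barycenter. See Appendix C. □

**Implications.** The hypothesis concerns only the simplex, while the conclusion holds for every instance. At $q=1$ the model is the centroid, and the theorem recovers both the Minkowski–Radon bound and Grünbaum's constant. Smaller values of $q$ exchange rank for utility.

## 4. The Trade-off Between Utility and Rank

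Shares up to $1/(d+1)$ are provided by the centroid, and shares above $1/n$ are infeasible on the simplex once $d\ge n-1$. We therefore consider the range in between. All proofs are in Appendix D.

### 4.1. Equal Shares

Define
$$T(n,d,\alpha)=\Pr\big[\mathrm{Bin}(d,(n-1)\alpha)\le n-2\big].$$

**Theorem 4.1.** *Let $d\ge n-1$ and $1/(d+1)\le\alpha\le1/n$, and put $T=T(n,d,\alpha)$.*

*(i) Every instance has an $(\alpha,T/(e-1))$-fair model.*

*(ii) If $\alpha=1/n$ and $m=d-n+2$, every instance has a $\big(\frac1n,\frac{m-1}{m+1}T\big)$-fair model.*

*(iii) Some instance with linear utilities has no $(\alpha,q)$-fair model for any $q>T$.*

### 4.2. The Dimension Threshold

Let $d_0(n)$ be the largest $d\ge n-1$ for which
$$T(n,d,1/n)=\Pr\big[\mathrm{Bin}(d,1/n)\ge d-n+2\big]\ \ge\ 1/n.$$
Call $(n,d)$ *compatible* if every instance has a model that is both proportional and rankwise proportional.

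**Theorem 4.2.** *For every $n\ge2$, the pair $(n,d)$ is compatible if $d<d_0(n)$ and incompatible if $d>d_0(n)$. The pair $(n,d_0(n))$ is compatible for all $n$ outside a set of natural density zero. Moreover,*
$$d_0(n)=n+(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*Table 1.* Exact thresholds, with rounded tails. Compatibility at $d_0$ follows from the centroid for $n\le3$, and from Theorem 4.1(i) in the other columns.

| $n$ | 2 | 3 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Largest compatible dimension $d_0$ | 1 | 2 | 10 | 102 | 1003 |
| $T(n,d_0,1/n)$ | 0.5 | 0.556 | 0.264 | 0.0196 | 0.0037 |
| $T(n,d_0+1,1/n)$ | 0.25 | 0.259 | 0.090 | 0.0039 | 0.0006 |

### 4.3. Unequal Shares

**Theorem 4.3.** *Let $d\ge n-1$, and let $a\in\mathbb R_{>0}^n$ satisfy $\sum_ia_i\le1$. Let $T_a$ be the infimum of $\Pr[S_w\ge\langle w,a\rangle]$ over nonzero $w\in\mathbb R_{\ge0}^n$ that have a zero coordinate. Every instance has a model with $u_i(\theta)\ge a_i$ and $\mathsf{rank}_i(\theta)\le1-T_a/e$ for all $i$. No number larger than $T_a$ can replace $T_a/e$.*

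**Discussion of Theorems 4.1, 4.2, 4.3.** The constant $e-1$ is best possible (Example 3). If rankwise proportionality is mandatory and $d\ge n$, then Theorem 4.1(iii) and the Chernoff bound limit the guaranteed share to $(1+O(\sqrt{\ln n/n}))/d$. So for large $n$, no rule improves appreciably on the centroid's share.

The conflict requires an asymmetric model space, since the center of a symmetric body is $(1/2,1/2)$-fair. The extremal space does occur in practice, as the set of mixture weights over $d+1$ pretrained models.

## 5. Selecting a Jointly Fair Model

The convex program behind `RankFF` needs only one change. Let $t_i(q)$ be the least utility value at which agent $i$ has rank at most $1-q$. Each agent now uses the larger of her two thresholds:
$$\text{maximize }\sum_iu_i(\theta)\quad\text{subject to}\quad\theta\in P,\quad u_i(\theta)\ge\max\{\alpha,t_i(q)\}\ \ \forall i.\tag{2}$$

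**Claim 1.** *For every pair $(\alpha,q)$ guaranteed by Theorems 4.1 and 4.2, program (2) is feasible, and its optimal solutions are $(\alpha,q)$-fair and Pareto optimal.*

*Proof.* The feasible set is exactly the set of $(\alpha,q)$-fair models, so it is nonempty and compact. As in the analysis of `RankFF`, a Pareto improvement would remain feasible and increase the objective. □

## 6. Conclusion

For concave utilities, cardinal and ordinal proportionality are always compatible until the dimension exceeds the number of agents by about $\ln n/\ln\ln n$. Past that point a binomial tail describes the conflict. Our bounds leave the single dimension $d_0(n)$ undecided for a density-zero set of $n$. The exact trade-off also remains open. Theorem 3.1 is sharp, and what we lose comes from the passage from top means to ranks.

## References

Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. In *NeurIPS*, 2024.

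Alonso-Gutiérrez, D., Marín Sola, F., Martín Goñi, J., and Yepes Nicolás, J. A general functional version of Grünbaum's inequality. arXiv:2404.08319, 2024.

Anonymous. Model-agnostic and fair federated learning under heterogeneous preferences. Manuscript submitted to ICML.

Babichenko, Y., Feldman, M., Holzman, R., and Narayan, V. V. Fair division via quantile shares. In *STOC*, 2024.

Borell, C. Inverse Hölder inequalities in one and several dimensions. *J. Math. Anal. Appl.*, 41, 1973.

Caplin, A. and Nalebuff, B. On 64%-majority rule. *Econometrica*, 56, 1988.

Chaudhury, B. R., Li, L., Kang, M., Li, B., and Mehta, R. Fairness in federated learning via core-stability. In *NeurIPS*, 2022.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, 2024.

Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

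Huang, H., Slomka, B. A., and Werner, E. M. Ulam floating bodies. *J. London Math. Soc.*, 100, 2019.

Koshevoy, G. and Mosler, K. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 25, 1997.

Letwin, B. and Yaskin, V. A generalization of Grünbaum's inequality. arXiv:2410.04741, 2024.

Rockafellar, R. T. and Uryasev, S. Conditional value-at-risk for general loss distributions. *J. Banking & Finance*, 26, 2002.

Sethuraman, J. A constructive definition of Dirichlet priors. *Statistica Sinica*, 4, 1994.

## A. Neither Algorithm Achieves Both Notions

**Example 1.** Let $n\ge3$, $d=n-1$ and $P=\Delta$. The first $n-1$ agents have utility $x_1$, and the last has utility $1-x_1$. The centroid is $(1/n,1/n)$-fair.

A model $\theta$ is not core-stable if some coalition $C$ and model $\theta'$ satisfy $\frac{|C|}nu_i(\theta')>u_i(\theta)$ for all $i\in C$. The first $n-1$ agents therefore force $\theta_1\ge1-1/n$ in every core-stable model. The last agent then has rank at least $1-n^{-d}>1-1/n$.

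`RankFF` minimizes the largest rank, so it chooses $(1-\theta_1)^{n-1}=1/2$. Since $(1-1/n)^{n-1}<1/2$, this gives $\theta_1<1/n$, and proportionality fails.

## B. Proof of Theorem 3.1

Let $N=d+1$. Let $R$ be independent of $X$ and $D$, with density $N(1-r)^d$ on $[0,1]$. On the simplex, the next lemma is the familiar size-biasing identity for Dirichlet vectors (see Sethuraman, 1994).

**Lemma 1.** *For every measurable $f\ge0$ on $P$,*
$$\mathbb E[u_j(X)f(X)]\ge\frac1N\,\mathbb Ef\big((1-R)X+Rv_j\big).$$
*Equality holds for $P=\Delta$, $u_j(x)=x_j$ and $v_j=e_j$.*

*Proof.* The bodies $P_r=(1-r)P+rv_j$ decrease with $r$. For $x\in P$, let $\tau(x)=\max\{r\in[0,1]:x\in P_r\}$. Given $R=r<1$, the point $(1-R)X+Rv_j$ is uniform on $P_r$. Its density with respect to the law of $X$ is therefore
$$\int_0^1N(1-r)^d\,\frac{\mathbf 1\{x\in P_r\}}{(1-r)^d}\,dr=N\tau(x).$$
Concavity and nonnegativity give $u_j\ge r$ on $P_r$, so $u_j\ge\tau$. On the simplex, $\tau(x)=x_j$. □

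Taking $f=1$ gives $\mathbb Eu_j(X)\ge1/N$, and hence $\mathbb EW_w\ge\mathbb ES_w$.

*Proof of Theorem 3.1.* Fix $\varepsilon>0$ and define
$$H(w,t)=\mathbb E(W_w-t)_+-\mathbb E(S_w-t)_++\varepsilon\|w\|_1.$$
It suffices to prove $H\ge0$ and let $\varepsilon\to0$. For $t\le0$ this follows from $\mathbb EW_w\ge\mathbb ES_w$. For $t>0$ we have $H(w,t)=tH(w/t,1)$, so it is enough to consider $t=1$.

*Step 1: a worst weight vector.* Suppose that $H(\cdot,1)$ takes a negative value. It is continuous, and
$$H(w,1)\ge\mathbb EW_w-1-\mathbb ES_w+\varepsilon\|w\|_1\ge\varepsilon\|w\|_1-1.$$
It therefore attains its minimum $-\delta<0$ at some $w\in\mathbb R_{\ge0}^k$, which we now fix. For $0<t\le1$, homogeneity gives $H(w,t)\ge-t\delta\ge-\delta$. Together with the case $t\le0$, this yields
$$H(w,t)\ge H(w,1)\qquad\text{for all }t\le1.\tag{3}$$

Also $\mathbb E(S_w-1)_+>0$ and $S_w\le\max_lw_l$, so $w_j>1$ for some $j$. At a minimum, the left derivative in $w_j$ is nonpositive. By bounded convergence, this says
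$$\mathbb E[u_j(X);W_w>1]-\mathbb E[D_j;S_w>1]+\varepsilon\le0.\tag{4}$$

*Step 2: moving toward $v_j$.* Since $\Pr[R>r]=(1-r)^N$, the function $G(y)=\Pr[(1-R)y+Rw_j>1]$ equals
$$G(y)=\begin{cases}\Big(\dfrac{w_j-1}{w_j-y}\Big)^N,&y<1,\\[2mm]1,&y\ge1.\end{cases}$$
The function $\sum_lw_lu_l$ is concave, and its value at $v_j$ is at least $w_j$. Its value at $(1-R)X+Rv_j$ is thus at least $(1-R)W_w+Rw_j$. On the simplex this holds with equality. Lemma 1, applied to the indicator of $\{\sum_lw_lu_l>1\}$, gives
$$\mathbb E[u_j(X);W_w>1]\ge\frac{\mathbb EG(W_w)}N,\qquad\mathbb E[D_j;S_w>1]=\frac{\mathbb EG(S_w)}N.\tag{5}$$

*Step 3: comparing the derivatives.* On $(-\infty,1)$ we have $G''>0$, and both $G(t)$ and $tG'(t)$ vanish as $t\to-\infty$. Integration by parts gives, for every real $y$,
$$G(y)=\int_{-\infty}^1\big[(y-t)_+-(y-1)_+\big]\,G''(t)\,dt.$$
The integrand is nonnegative, so we may take expectations inside the integral. By (3),
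$$\mathbb EG(W_w)-\mathbb EG(S_w)=\int_{-\infty}^1\big[H(w,t)-H(w,1)\big]\,G''(t)\,dt\ge0.$$
By (5), the left side of (4) is then at least $\varepsilon$, a contradiction. □

## C. Proof of Theorem 3.2

We use the trimmed regions of Koshevoy & Mosler (1997). The application of Grünbaum's inequality to a cap in part (ii) is also known (see Huang et al., 2019).

*Proof.* (i) Let
$$\mathcal U=\Big\{\big(\tfrac1q\mathbb E[u_j(X)\varphi(X)]\big)_{j\le k}:\ 0\le\varphi\le1,\ \mathbb E\varphi(X)=q\Big\}.$$
This set is convex, and it is compact because the admissible $\varphi$ form a weak-$*$ compact set. By (1) and Theorem 3.1, every $w\ge0$ satisfies
$$\max_{y\in\mathcal U}\langle w,y\rangle=M_q(W_w)\ge M_q(S_w)\ge\langle w,a\rangle.$$
If $a$ lay outside the closed convex set $\mathcal U-\mathbb R_{\ge0}^k$, a strictly separating vector would be nonnegative and would violate this inequality. So some admissible $\varphi$ has $\mathbb E[u_j(X)\varphi(X)]/q\ge a_j$ for all $j$. Put $\theta=\mathbb E[X\varphi(X)]/q$. Jensen's inequality gives $u_j(\theta)\ge a_j$.

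(ii) Let $u$ be concave. The convex set $\{u>u(\theta)\}$ omits $\theta$, so it lies in $\{h\le h(\theta)\}$ for some nonzero linear $h$. Choose a cap $K=P\cap\{h\ge c\}$ with volume fraction $q$, and let $g$ be its centroid. Then $h(\theta)\le M_q(h(X))=h(g)$. Grünbaum's inequality for $K$ gives $\Pr[h(X)>h(\theta)]\ge\gamma_dq$. None of these models is preferred to $\theta$. □

## D. Proofs for Section 4

We first show that one of the $n$ utility constraints comes for free.

**Lemma 2.** *Let $a\in\mathbb R_{\ge0}^n$ satisfy $\sum_ia_i\le1$. Suppose that for each $i$ there is a model $\theta^i$ that has rank at most $1-q$ for every agent and satisfies $u_j(\theta^i)\ge a_j$ for all $j\ne i$. Then some model meets all $n$ rank constraints and all $n$ utility constraints.*

*Proof.* Let $\bar\theta$ be a convex combination of the $v_i$ that gives weight at least $a_i$ to $v_i$. Then $u_i(\bar\theta)\ge a_i$ for all $i$. If all its ranks are at most $1-q$, we are done. Otherwise some $i$ has $\mathsf{rank}_i(\bar\theta)>1-q\ge\mathsf{rank}_i(\theta^i)$. Then $u_i(\theta^i)>u_i(\bar\theta)\ge a_i$, so $\theta^i$ works. □

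### D.1. Proof of Theorem 4.1

Let $k=n-1$ and $B=D_1+\dots+D_k$. Since $B$ is distributed as the $k$th smallest of $d$ independent uniform variables on $[0,1]$, we have $T=\Pr[B\ge k\alpha]$.

*Part (i).* As $c$ runs over $[0,1)$, the mean $\mathbb E[B\mid B\ge c]$ increases continuously from $k/(d+1)$ toward $1$. Choose $c$ so that it equals $k\alpha$, and put $q=\Pr[B\ge c]$. By symmetry, $\mathbb E[D_j\mid B\ge c]=\alpha$ for each $j\le k$. Hence $M_q(S_w)\ge\alpha\|w\|_1$ for all $w\ge0$. Apply Theorem 3.2 to each set of $n-1$ agents, and then apply Lemma 2. This gives an $(\alpha,\gamma_dq)$-fair model.

The centroid of the convex body $\Delta\cap\{B\ge c\}$ lies on $\{B=k\alpha\}$. Grünbaum's inequality gives $q-T\ge\gamma_dq$, and so
$$\gamma_dq\ge\frac{\gamma_d}{1-\gamma_d}\,T\ge\frac T{e-1}.$$

*Part (ii).* The variable $Y=1-B$ has density $Cy^{m-1}(1-y)^{n-2}$. The last factor is nonincreasing, so
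$$\mathbb E[Y\mid Y\le y]\le\frac m{m+1}\,y\qquad(0<y\le1).\tag{6}$$
For $\alpha=1/n$ we have $T=\Pr[Y\le1/n]$ and $\mathbb E[Y\mid Y\le1-c]=1/n$. With $s=1+1/m$, inequality (6) gives $1-c\ge s/n$. Therefore
$$q\ge\Pr[Y\le s/n]=s^m\int_0^{1/n}Cy^{m-1}(1-sy)^{n-2}\,dy.$$
For $y\le1/n$, Bernoulli's inequality gives
$$\Big(\frac{1-sy}{1-y}\Big)^{n-2}\ge\Big(1-\frac1{m(n-1)}\Big)^{n-2}\ge1-\frac1m.$$
Since $s^{m+1}\ge e$, we conclude that
$$\gamma_dq\ge\frac qe\ge\frac{1-1/m}{s}\,T=\frac{m-1}{m+1}\,T.$$

*Part (iii)* is the following example. □

**Example 2.** On $\Delta$, let $u_j(x)=x_j$ for $j\le k$, and let $u_n(x)=1-\sum_{j\le k}x_j$. A model that gives every agent utility at least $\alpha$ has $\sum_{j\le k}\theta_j\ge k\alpha$. Hence $\mathsf{rank}_n(\theta)\ge\Pr[B<k\alpha]=1-T$.

**Example 3.** Take $d=n-1$ and $\alpha=1/n$, and replace $u_n$ in Example 2 by $1-x_1$. An $(\alpha,q)$-fair model must have $q\le\Pr[D_1\ge1/n]=(1-1/n)^{n-1}$, which tends to $1/e$. Meanwhile $T=1-(1-1/n)^{n-1}$ tends to $1-1/e$. So the constant $e-1$ cannot be lowered.

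### D.2. Proof of Theorem 4.2

Fix $n$, and for $m\ge1$ write
$$T_m=T(n,n+m-2,1/n)=\Pr[\mathrm{Beta}(m,n-1)\le1/n].$$
The density of $\mathrm{Beta}(m+1,n-1)$ is $y(m+n-1)/m$ times that of $\mathrm{Beta}(m,n-1)$. By (6),
$$T_{m+1}\le\frac{m+n-1}{n(m+1)}\,T_m\le\frac{T_m}2,\tag{7}$$
where the last step is equivalent to $(n-2)(m-1)\ge0$. Also $T_1=1-(1-1/n)^{n-1}\ge1/n$. Hence $d_0$ is well defined.

*Dimensions other than $d_0$.* If $d>d_0$, Theorem 4.1(iii) gives incompatibility. If $d\le n-1$, the centroid suffices. It gives utility at least $1/(d+1)$ by Lemma 1 and Jensen's inequality, and its rank is at most $1-\gamma_d\le1-1/(d+1)$. If $n-1\le d<d_0$, then (7) gives $T(n,d,1/n)\ge2/n$, and Theorem 4.1(i) applies because $e-1<2$.

*Asymptotics.* From now on let $m=d_0-n+2$. By (7), $n\ge2^{m-1}$. For $j\le m+1$,
$$T_j=\prod_{l=0}^{j-1}\frac{n-1+l}n\int_0^1\frac{y^{j-1}(1-y/n)^{n-2}}{(j-1)!}\,dy=p_j\big(1+O(j^2/n)\big),$$
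where
$$p_j=\int_0^1\frac{y^{j-1}e^{-y}}{(j-1)!}\,dy\in\Big[\frac1{e\,j!},\frac1{j!}\Big].$$
Since $T_{m+1}<1/n\le T_m$, we get $m!=O(n)$ and $(m+1)!=\Omega(n)$. Thus $m=(1+o(1))\ln n/\ln\ln n$.

*The dimension $d_0$.* Call $n$ exceptional if $(n,d_0)$ is incompatible. For large exceptional $n$, Theorem 4.1(ii) gives
$$1\le nT_m<\frac{m+1}{m-1}.$$
As $m^2/n=O(1/m)$, it follows that $np_m=1+O(1/m)$. For each large $m$, the exceptional $n$ with this value of $m$ therefore lie in an interval of length $O(1/(mp_m))=O((m-1)!)$, and all of them exceed $m!/2$. The number of exceptional $n\le x$ is then
$$O\Big(1+\sum_{m:\ m!\le2x}(m-1)!\Big)=o(x).\qquad\square$$

### D.3. Proof of Theorem 4.3

If $T_a=0$, the model $\bar\theta$ from Lemma 2 gives the guarantee. Otherwise put $q=T_a$ and fix an agent $i$. Every $w\ge0$ with $w_i=0$ satisfies $\Pr[S_w\ge\langle w,a\rangle]\ge q$, and hence $M_q(S_w)\ge\langle w,a\rangle$. The coordinates of $D$ are exchangeable, so Theorem 3.2 applies to the agents other than $i$. Lemma 2 then gives a model that provides all the shares and has ranks at most $1-\gamma_dq\le1-T_a/e$.

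For the converse, take a nonzero $w\ge0$ with $w_i=0$. On $\Delta$, let $u_j(x)=x_j$ for $j\ne i$, and let
$$u_i(x)=1-\frac{\sum_jw_jx_j}{\max_jw_j}.$$
Any model that provides the shares has $\sum_jw_j\theta_j\ge\langle w,a\rangle$. Hence $\mathsf{rank}_i(\theta)\ge1-\Pr[S_w\ge\langle w,a\rangle]$, and this probability can be made arbitrarily close to $T_a$. □
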